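# Network motifs of optimal learning with excitatory and inhibitory synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of optimal learning under Dale's law predict the distribution of one synaptic weight, whereas experiments on local circuits measure the joint statistics of several. I determine, with proof, the joint law of all the weights among any fixed set of neurons in a large recurrent network trained by regularized, sign-constrained optimization. The result covers temporally correlated analog signals and binary memories. The limit is a rectified Gaussian array with only two correlations: one between reciprocal synapses, and one between synapses leaving the same neuron. I compute both, which gives the frequency of every motif and the degree distributions. For analog signals, the power spectrum sets the sign of reciprocity. As critical capacity is approached, half of the neurons project to almost the whole network and the others to almost none of it. For binary attractors, the theory gives a formula for the excess of bidirectional connections.

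## Introduction

If synapses are optimized for storage, their statistics should carry a signature of the task. Calculations in the tradition of Gardner [1] show that sign constraints produce a truncated Gaussian weight distribution with many silent synapses [2,3]. Ingrosso [4] extended this picture to excitatory (E) and inhibitory (I) synapses trained on correlated analog signals. His replica calculation gives a capacity of 1/2, with half of the weights equal to zero, for every power spectrum and E-I ratio.

These results concern the inputs of a single neuron. The best known non-random features of cortical wiring involve several neurons: bidirectional connections, for example, are about four times more common than chance [5]. The closing question of [4] is how the correlations in a task shape such motifs in a trained E-I network.

The closest earlier work is by Brunel [6]. Using simulations and a non-rigorous cavity calculation, he found an excess of reciprocal connections in networks that store binary fixed points. The description of several weights by rectified correlated Gaussians goes back to that work. Weight symmetry, broad out-degree distributions and three-neuron motifs have been studied in simulations [6–8]. Analytical results exist for diluted networks with prescribed symmetry [9], and for unconstrained weights given by a pseudo-inverse [10]. To my knowledge, no joint law has been proved for a fully connected sign-constrained network, and the correlations that determine it have not been computed.

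The obstacle is that all neurons learn from the same data, and the target of one is an input to the others. The correlation between reciprocal weights depends on two response matrices, each restricted to a set of active synapses that is selected by those same data. I handle this by proving a trace formula that holds simultaneously for all pairs of active sets. The other tools are the cavity method [11], in its rigorous leave-one-out form [12], and Stein's method, used for local fields in spin glasses in [13].

The Results give the general law, followed by its consequences for motifs, analog signals and binary memories. All proofs are in the Methods.

## Results

### The recurrent learning problem

There are $N$ neurons, with signs $s_j=1$ for $j\le f_EN$ and $s_j=-1$ otherwise, where $f_E\in[0,1]$. Neuron $j$ has an activity $x_j\in\mathbb R^M$ and a target $y_j\in\mathbb R^M$, with $M/N\to\alpha\in(0,\infty)$. The pairs $(x_j,y_j)$ are i.i.d. across neurons. The synapse from $j$ to $i\ne j$ has weight $J_{ij}/\sqrt N$. Neuron $i$ chooses a bias $b$ and weights with $s_jJ_{ij}\ge0$ to minimize

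$$
E_i=\frac12\sum_{\mu=1}^M g\Big(b+\frac1{\sqrt N}\sum_{j\ne i}J_{ij}x_{j\mu},\,y_{i\mu}\Big)^2+\sum_{j\ne i}\Big(\frac\gamma2J_{ij}^2+\theta|J_{ij}|\Big),\tag{1}
$$

where $\gamma>0$ and $\theta\ge0$. The optimal weights are unique. We consider two models.

**Analog model.** Here $g(u,y)=y-u$, and $(x_{j\mu},y_{j\mu})_\mu$ is a segment of a stationary Gaussian process. The power spectra $\lambda(\phi)>0$ of $x$ and $\lambda^y(\phi)\not\equiv0$ of $y$ are continuous, and

$$\operatorname{Cov}(y_{j\mu},x_{j\nu})=\int_{-\pi}^{\pi}e^{\mathrm i(\mu-\nu)\phi}\lambda(\phi)k(\phi)\,\frac{d\phi}{2\pi}$$

for a continuous function $k$. For $\theta=0$, each neuron solves the regression problem of [4].

**Binary model.** Here $g(u,y)=y(1-yu)_+$. The states $\eta_{j\mu}\in\{0,1\}$ are i.i.d. with mean $f\in(0,1)$, and $x_{j\mu}=(\eta_{j\mu}-f)/\sigma_f$ with $\sigma_f^2=f(1-f)$. The network stores either *fixed points*, $y_{j\mu}=2\eta_{j\mu}-1$, or a cyclic *sequence*, $y_{j\mu}=2\eta_{j,\mu+1}-1$.

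### Mean-field theory for two neurons

Primes denote a second postsynaptic neuron. The theory has order parameters $q,v,\chi,A,b$ for one neuron and $q_0,v_0$ for a pair. Let $(h,h')$ be centered Gaussian, with variances $v$ and covariance $v_0$. Brackets $\langle\cdot\rangle$ denote the following average over a typical pattern.

- In the analog model, $\phi$ is uniform on $[-\pi,\pi]$ and $\lambda=\lambda(\phi)$. Given $\phi$, the targets $y,y'$ are independent $\mathcal N(0,\lambda^y(\phi))$.
- In the binary model, $\lambda=1$, and $y,y'$ are independent signs, each positive with probability $f$.

Given these variables, $(u,u')$ is Gaussian with means $b$, variances $\lambda q$ and covariance $\lambda q_0$. Put $g=g(u,y)$, $d=\mathbf 1\{g\ne0\}$ and $Q=(1+\lambda\chi)^{-1}$. The single-neuron equations are

$$
\chi=\frac{\mathbb P(h>\theta)}{\gamma+A},\quad q=\frac{\mathbb E(h-\theta)_+^2}{(\gamma+A)^2},\quad A=\alpha\langle\lambda Qd\rangle,\quad v=\alpha\langle\lambda Q^2g^2\rangle,\quad\langle g\rangle=0.\tag{2}
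$$

The pair equations are

$$
q_0=\frac{\mathbb E(h-\theta)_+(h'-\theta)_+}{(\gamma+A)^2},\qquad v_0=\alpha\langle\lambda Q^2gg'\rangle.\tag{3}
$$

Finally, define

$$
\chi_2=\frac{\mathbb P(h>\theta,\,h'>\theta)}{(\gamma+A)^2},\qquad A_2=\alpha\langle\lambda^2Q^2dd'\rangle,\qquad c=c_1+\frac{\chi_2\,c_2^2}{1-\chi_2A_2}.\tag{4}
$$

With $\Delta(u)=\sigma_f[(1-u)_++(1+u)_+]$, the real constants $c_1,c_2$ are:

| Task | $c_1$ | $c_2$ |
|---|---|---|
| Analog signals | $\alpha\langle\lambda^2Q^2k^2\rangle$ | $\alpha\langle\lambda^2Q^2k\rangle$ |
| Binary fixed points | $\alpha Q^2\langle\Delta(u)\Delta(u')\rangle$ | $\alpha Q^2\langle\Delta(u)d'\rangle$ |
| Binary sequence | $0$ | $0$ |

**Theorem 1.** *Eqs (2) and (3) have a unique solution with $q,v,\chi,A>0$. It satisfies $0<v_0<v$, $\chi_2A_2<1$ and $|c|\le v-v_0$.*

*Fix $n$ distinct neurons with prescribed signs, and let*

$$h_{ij}=\sqrt{v_0}\,\zeta_j+\varepsilon_{ij}.$$

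*Here the $\zeta_j$ are standard Gaussians, each pair $(\varepsilon_{ij},\varepsilon_{ji})$, $i<j$, is centered Gaussian with variances $v-v_0$ and covariance $c$, and all the $\zeta_j$ and all the pairs are independent. As $N\to\infty$, jointly over the $n(n-1)$ synapses,*

$$
\big(J_{ij},\,\mathbf 1\{J_{ij}\ne0\}\big)\ \xrightarrow{\ \text{law}\ }\ \Big(\frac{s_j(s_jh_{ij}-\theta)_+}{\gamma+A},\ \mathbf 1\{s_jh_{ij}>\theta\}\Big).
$$

### Motifs and degree distributions

Let $H$ be the standard Gaussian tail function, and set

$$B=\theta/\sqrt v,\qquad p=H(B),\qquad\rho_{\rm div}=v_0/v,\qquad\rho_{\rm rec}=c/v.$$

Write $P_2(\rho)$ for the probability that two standard Gaussians with correlation $\rho$ both exceed $B$.

**Corollary 2.** *The empirical frequency of every finite directed motif, with prescribed cell types, converges in probability to its probability under the law of Theorem 1. In particular:*

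1. *A reciprocal pair $i\leftrightarrow j$ has limiting probability $P_2(s_is_j\rho_{\rm rec})$.*
2. *Two synapses leaving one neuron are both present with limiting probability $P_2(\rho_{\rm div})>p^2$. For convergent pairs and two-step chains the limit is $p^2$.*
3. *The empirical distribution of in-degrees, divided by $N$, converges to a point mass at $p$. That of out-degrees converges to the law of*
$$H\Big(\frac{B-\sqrt{\rho_{\rm div}}\,\zeta}{\sqrt{1-\rho_{\rm div}}}\Big),\qquad\zeta\sim\mathcal N(0,1).$$

An excess of reciprocal E-E pairs therefore always comes with a deficit of reciprocal E-I pairs. Hubs always appear, although all neurons have the same activity statistics. Their origin is Dale's law: all rows of $J$ share one sign pattern, so their overlap $q_0$ is positive.

### Power spectrum and critical capacity

For the problem of [4], the equations can be solved in terms of one angle.

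**Theorem 3.** *Consider the analog model with $\theta=0$, so that $p=1/2$. Define $\chi>0$, $t\in(0,1/2)$ and $\vartheta\in(0,\pi/2)$ by*

$$
\alpha\Big\langle\frac{\lambda\chi}{1+\lambda\chi}\Big\rangle=\frac12-\gamma\chi,\qquad t=\alpha\Big\langle\Big(\frac{\lambda\chi}{1+\lambda\chi}\Big)^2\Big\rangle,\qquad\tan\vartheta-\vartheta=\pi\Big(\frac1{2t}-1\Big).\tag{5}
$$

*Write $\overline F=\langle\lambda^2Q^2F\rangle/\langle\lambda^2Q^2\rangle$. Then*

$$
\rho_{\rm div}=\cos\vartheta,\qquad
\rho_{\rm rec}=\frac{(1-2t)\,\overline{k^2}+(2t-\vartheta\cot\vartheta)\,(\overline k)^2}{\overline{\lambda^y/\lambda}}.\tag{6}
$$

*If $\alpha<1/2$ and $\gamma\to0$, then $t\to\alpha$ for every spectrum. If $(\alpha,\gamma)\to(1/2,0)$, then $\rho_{\rm div}\to1$, $\rho_{\rm rec}\to0$, and the out-degree law tends to $\frac12\delta_0+\frac12\delta_1$.*

The first equation in (5) is the saddle point equation of [4]. The last statement shows where the silent synapses of [4] lie near capacity. They are essentially all the outputs of one half of the neurons, which no single-neuron statistic can detect.

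For auto-association, $y=x$, Eq (6) gives $\rho_{\rm rec}=1-\vartheta\cot\vartheta>0$. For one-step prediction, $y_\mu=x_{\mu+1}$, it gives

$$\rho_{\rm rec}=(1-2t)\,\overline{\cos2\phi}+(2t-\vartheta\cot\vartheta)\,\big(\overline{\cos\phi}\big)^2.$$

For the spectrum $\lambda=1+a\cos2\phi$ with $|a|<1$, the second term vanishes by symmetry and the first has the sign of $a$. The same prediction task can thus favor either E-E loops or E-I loops.

### Reciprocity in attractor networks

In the binary model, $q^{-1/2}$ is the target margin in units of the input fluctuations. Let $Z,Z'$ be standard Gaussians with correlation $\rho_{\rm div}$, and put $m_2=\mathbb E(Z-B)_+^2$, $n_0=\langle d\rangle$ and $n_2=\langle g^2\rangle/q$.

**Theorem 4.** *For binary fixed points at coding level $f$, both correlations depend on $(\alpha,\gamma,\theta)$ only through $p$ and $q$. They are given by*

$$
\rho_{\rm div}=\frac{\langle gg'\rangle}{\langle g^2\rangle},\qquad\frac{q_0}q=\frac{\mathbb E(Z-B)_+(Z'-B)_+}{m_2},
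$$

$$
\rho_{\rm rec}=\frac1{\langle g^2\rangle}\left[\langle\Delta(u)\Delta(u')\rangle+\frac{P_2(\rho_{\rm div})\,\langle\Delta(u)d'\rangle^2}{m_2n_2-P_2(\rho_{\rm div})\langle dd'\rangle}\right]>0.\tag{7}
$$

*The attainable pairs $B\ge0$, $q>0$ are exactly those with $m_2n_2>pn_0$. When $(B,q)$ approaches a point of the curve $m_2n_2=pn_0$ with $B,q>0$, one has $\theta\to0$, $\gamma/\theta\to0$ and $\alpha\to p/n_0$.*

*For a binary sequence, $\rho_{\rm div}$ is the same and $\rho_{\rm rec}=0$.*

In the limit $\theta\to0$, $\gamma/\theta\to0$, the cost $E_i/\theta$ becomes the total synaptic weight under hard margin constraints. The boundary curve thus describes maximal robustness at a given total weight, the regime studied in [6].

As an illustration, take $f=1/2$ and the connection probability $p=0.116$ measured in [5]. On the curve, $q^{-1/2}\approx1.06$, $\rho_{\rm div}\approx0.03$ and $\rho_{\rm rec}\approx0.70$. Bidirectional connections then exceed chance by a factor $P_2(\rho_{\rm rec})/p^2\approx4.2$, against a measured factor of about 4.

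## Discussion

I have shown that three computable numbers, $p$, $\rho_{\rm div}$ and $\rho_{\rm rec}$, determine every motif frequency in these networks. Reciprocity reflects the relation between a neuron's target and its own activity. Divergence reflects the sign constraint and does not depend on that relation.

The law also excludes some effects. The three edges of a directed cycle are asymptotically independent, so any excess over $p^3$ in a simulation of these models is a finite-size effect. The same holds for a spread of normalized in-degrees.

Two limitations should be kept in mind. First, statements about capacity take $N\to\infty$ before $\gamma\to0$, and I have not proved that these limits commute. Second, different neurons have independent activities. The results therefore answer the question of [4] for temporal correlations, and leave correlations across neurons open.

## Methods

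### Conventions

Constants $K$ do not depend on $N$. For random quantities, $O(a_N)$ means that every $L^m$ norm is at most a constant times $a_N$, and $o(a_N)$ means that the ratio to $a_N$ tends to zero in probability. A quantity that is both $O(1)$ and $o(1)$ tends to zero in every $L^m$. For vectors, these symbols refer to the Euclidean norm. Estimates are uniform in the choice of neurons and patterns. We write $\tau(Y)=N^{-1}\operatorname{tr}Y$.

Besides the Berry–Esseen, Gaussian Poincaré and Efron–Stein inequalities, we use three standard facts.

- **(F1)** For $M\times M$ Toeplitz matrices with continuous symbols, $M^{-1}$ times the trace of a product converges to the average of the product of the symbols [14].
- **(F2)** If an $M\times N$ matrix $\sqrt NX$ has independent, centered, uniformly sub-Gaussian entries, then $\|X\|=O(1)$, and $\|X\|\le K_0$ with probability tending to one [15].
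- **(F3)** Take independent variables that are uniformly bounded, or Gaussian with bounded variances. A convex $\ell$-Lipschitz function of them deviates from its mean by more than $\epsilon$ with probability at most $Ke^{-\epsilon^2/(K\ell^2)}$ [16].

In the analog model, optimizing $b$ projects all signals onto the orthogonal complement of the constant vector. We work in that space, rename its dimension $M$, and set $b=0$. We choose an orthonormal basis in which the covariance of $x_j$ is $C=\operatorname{diag}(\lambda_\mu)$. The $x_{j\mu}$ are then independent, with variances bounded above and below. Put $\Gamma=\mathbb E\,y_jx_j^T$. The projection changes rank by one, so (F1) still applies to products of $\Gamma$, the covariance of $y_j$ and continuous functions of $C$.

In the binary model $C=I$. We first hold $b$ at an arbitrary fixed value and omit the equation $\langle g\rangle=0$. The bias is optimized at the end.

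### Saddle point equations

We prove uniqueness here. Existence will follow from Lemma 4 and the optimization of the bias.

Set $\sigma=\sqrt q$, $\varsigma=\sqrt v$, $a=\chi\varsigma$ and $e=A\sigma$. Gaussian integration by parts shows that (2) is the stationarity condition of

$$
\mathcal L=\frac\alpha2\Big\langle\frac{\varsigma\,g(b+\sigma\sqrt\lambda Z,y)^2}{\varsigma+\lambda a}\Big\rangle-\frac{\sigma\,\mathbb E(\varsigma Z-\theta)_+^2}{2(\gamma\sigma+e)}+\frac{a\varsigma-e\sigma}2,
$$

a potential of the type used in [17]. The square of a nonnegative convex function divided by a positive affine function is convex. Hence $\mathcal L$ is convex in $(\sigma,a,b)$ and concave in $(\varsigma,e)$. All its stationary points are therefore saddle points, and these form a product set.

The second term is strictly convex in $\sigma$, and the first is strictly concave in $\varsigma$. So $q$ and $v$ are unique. Eq (2) then determines $A$ and $\chi$. It also determines $b$, since $\langle g\rangle$ is strictly decreasing in $b$. The same argument applies with $b$ held fixed.

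For (3), expand in Hermite polynomials. The first equation expresses $q_0$ as a power series in $v_0$ with nonnegative coefficients and a positive constant term. After averaging over $y,y'$, the second expresses $v_0$ as a power series in $q_0$ with nonnegative coefficients and a positive linear term. Since $q_0\ge0$, any solution has $v_0\ge0$.

The composition $\Psi$ of these series is convex on $[0,v]$, and $\Psi(0)>0$. Also $\Psi(v)<v$, because $g(u,y)$ is not almost surely equal to $g(u,y')$. Thus $\Psi$ has exactly one fixed point $v_0\in(0,v)$, and its slope there is below one. Differentiating the Gaussian averages with respect to their covariances shows that this slope is $\chi_2A_2$.

### Cavity analysis of one neuron

Let $X$ have independent columns $X_j=x_j/\sqrt N$, whose number differs from $N$ by a constant. Let the target $y$ be independent of $X$, and put $r_\mu=g(b+(XJ)_\mu,y_\mu)$. We call both patterns $\mu$ and presynaptic neurons $j$ *sites*. The optimality conditions for $\omega=(r,J)$ are

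$$
\omega=\Pi(\mathcal X\omega),\qquad\mathcal X=\begin{pmatrix}0&-X\\X^T&0\end{pmatrix},
$$

where $\Pi$ acts site by site:

$$\Pi_\mu(h)=g(b-h,y_\mu),\qquad\Pi_j(h)=s_j(s_jh-\theta)_+/\gamma.$$

We call $(\mathcal X\omega)_a$ the *field* at site $a$. It equals $-\xi_a\cdot\omega$, where $\xi_a$ is column $a$ of $\mathcal X$.

Set $L_\mu=1$, $L_j=1/\gamma$ and $L=\max(1,1/\gamma)$. Each $\Pi_a$ is either affine with slope $L_a$, or is zero on one side of a kink $\kappa_a$ and has slope $L_a$ on the other. Hence, for $\beta\ge0$,

$$
w=\Pi_a(h-\beta w)\iff w=\frac{\Pi_a(h)}{1+\beta L_a}.\tag{8}
$$

When (8) holds and there is a kink, $h$ and $h-\beta w$ lie on the same side of it, and

$$|h-\kappa_a|\le(1+\beta L_a)\,|h-\beta w-\kappa_a|.\tag{9}$$

Suppose that $\omega_l=\Pi(\mathcal X\omega_l+e_l)$ for $l=1,2$. Since $\Pi$ is monotone and $L$-Lipschitz, and $\mathcal X$ is antisymmetric,

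$$
|\omega_1-\omega_2|^2\le L\,(e_1-e_2)\cdot(\omega_1-\omega_2).\tag{10}
$$

It follows that a vector solving such an equation up to an additive error $z$ lies within $(1+L\|X\|)|z|$ of the solution. To see this, subtract $z$ from the vector and apply (10).

Let $F$ be a set of boundedly many sites, all of the same kind. Write $\omega^F$ for the solution with these sites deleted, extended by zero. The *cavity fields* are $h_a^F=-\xi_a\cdot\omega^F$ for $a\in F$. The vectors $\xi_a$, $a\in F$, are independent of each other and of the reduced system. All estimates below also apply to reduced systems.

**Lemma 1.** *The quantities $h_a^F$, $\omega_a$ and $|\omega-\omega^F|$ are $O(1)$. With probability tending to one, $|r|^2$ and $|J|^2$ exceed $N/K$. Only $o(N)$ sites have a field within $N^{-1/4}$ of their kink.*

*Proof.* The zero vector solves the system up to an error of norm $|\Pi(0)|$. So $|\omega^F|=O(\sqrt N)$, and independence gives $h_a^F=O(1)$.

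Outside $F$, the vector $\omega$ solves the reduced system with the extra input $e=\sum_{a\in F}\omega_a\xi_a$. For $F=\{a\}$, Eq (10) therefore gives

$$
(\mathcal X\omega)_a=h_a^{\{a\}}-\beta\omega_a\quad\text{for some }0\le\beta\le L|\xi_a|^2.\tag{11}
$$

By (8), $\omega_a=O(1)$. Then (10) gives $|\omega-\omega^F|=O(1)$ for general $F$.

Put $r^0_\mu=g(b,y_\mu)$. We have $|J|\le L\|X\||r|$ and $|r-r^0|\le\|X\||J|$, so

$$
|r^0|\le(1+L\|X\|^2)|r|,\qquad\big|\big(\Pi_j(X_j\cdot r^0)\big)_j\big|\le(1+L\|X\|^2)|J|.\tag{12}
$$

The ratio $|r^0|^2/N$ converges to a positive constant. Given $y$, the variables $X_j\cdot r^0$ are independent and asymptotically Gaussian, with variance bounded below. Eq (12) now gives both lower bounds.

The moment bounds imply that all entries of $\omega^{\{a\}}$ are at most $N^{1/8}$ in absolute value, with probability tending to one. By Berry–Esseen, $h_a^{\{a\}}$ is conditionally close in law to a Gaussian with variance bounded below. By (9) and (11), the probability that the field at $a$ is within $N^{-1/4}$ of $\kappa_a$ tends to zero. ∎

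Let $D$ be the diagonal matrix of slopes of $\Pi$ at $\mathcal X\omega$, taking slope zero at a kink. Call a vector *flat* if it is the sum of a vector of norm $o(1)$ and a vector $z$ with $\sum_az_a^4=O(1/N)$. By Cauchy–Schwarz, a flat vector has norm $o(1)$ on any random set of $o(N)$ sites. Consequently,

$$
\Pi(\mathcal X\omega+z)=\omega+Dz+o(1)\qquad\text{for flat }z.\tag{13}
$$

Indeed, the error at $a$ is at most $L|z_a|$, and it vanishes unless the field is within $|z_a|$ of the kink. By Lemma 1, that happens at no more than $o(N)+N^{1/2}|z|^2=o(N)$ sites.

Define the response matrix

$$G=(I-D\mathcal X)^{-1}D=D^{1/2}(I-D^{1/2}\mathcal XD^{1/2})^{-1}D^{1/2}.$$

By antisymmetry, $\|G\|\le L$ and $G$ has a nonnegative diagonal. Also $(I-D\mathcal X)^{-1}=I+G\mathcal X$. Set

$$A_N=\frac1N\sum_\mu\lambda_\mu G_{\mu\mu},\qquad\chi_N=\frac1N\sum_jG_{jj},\qquad\beta_j=A_N,\qquad\beta_\mu=\lambda_\mu\chi_N,$$

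and $\hat h_a=(\mathcal X\omega)_a+\beta_a\omega_a$. By (8), $D_a$ is the slope of $\Pi_a$ at $\hat h_a$. With $\hat u_\mu=b-\hat h_\mu$, we also have the exact identities

$$
J_j=\frac{s_j(s_j\hat h_j-\theta)_+}{\gamma+A_N},\qquad r_\mu=\frac{g(\hat u_\mu,y_\mu)}{1+\lambda_\mu\chi_N}.\tag{14}
$$

**Lemma 2.** *For $a\in F$, $\hat h_a=h_a^F+o(1)$. Outside $F$, the vector $\mathcal X(\omega-\omega^F)$ is flat.*

*Proof.* Superscripts $F$ refer to the reduced system. By independence, each entry of $(I+\mathcal X^FG^F)\xi_a$ is $O(N^{-1/2})$ for $a\in F$. Hence $z=(I+\mathcal X^FG^F)e$ is flat, where $e=\sum_{a\in F}\omega_a\xi_a$.

We have $G^Fe=D^Fz$. By (13), $\omega^F+G^Fe$ solves the reduced system with input $e$ up to an error $o(1)$. So $\omega=\omega^F+G^Fe+o(1)$ outside $F$. This proves flatness, and gives

$$(\mathcal X\omega)_a=h_a^F-\sum_{a'\in F}\omega_{a'}\,\xi_a\cdot G^F\xi_{a'}+o(1).$$

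Given the reduced system, $\xi_a\cdot G^F\xi_{a'}$ has mean $\delta_{aa'}\beta_a^F$ and variance at most $K/N$. The count used for (13) shows that $D$ and $D^F$ differ at $o(N)$ sites. Thus $G-G^F$ has rank $o(N)$ and bounded norm, so $\beta_a^F=\beta_a+o(1)$. ∎

### Traces over all active sets

Now let $D$ be *any* diagonal matrix with $D_a\in\{0,L_a\}$, and define $G,A_N,\chi_N$ from it as above. Denote its pattern block by $S$ and its neuron block by $P$. Put

$$U=(I+SXPX^T)^{-1},\qquad Q_N=(I+\chi_NSC)^{-1},\qquad\hat p_j=\frac{P_j}{1+P_jA_N}.$$

The matrix $U$ is the pattern block of $(I-D\mathcal X)^{-1}$, and $A_N=\tau(CUS)$. Primes refer to a second choice $D'$ with the same $X$.

**Lemma 3.** *Let $\mathcal W$ be a deterministic family of at most $e^{KN}$ matrices of norm at most $K$. The following hold with errors whose supremum over all $D,D'$ and all $W,W'\in\mathcal W$ is $o(1)$:*

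$$A_N\simeq\tau(CQ_NS),\qquad\chi_N\simeq\frac1N\sum_j\hat p_j,\tag{15}$$

$$
\tau(UWU'W')\simeq\tau(Q_NWQ_N'W')+\Big(\frac1N\sum_j\hat p_j\hat p_j'\Big)\,\tau(UWU'S'C)\,\tau(CQ_N'W'Q_NS).\tag{16}
$$

*Proof.* Enlarge $\mathcal W$ to contain every $S'C$. We first show that the traces concentrate at speed $N^2$, as linear spectral statistics do [18].

Let $T(X)$ be $A_N$, $\chi_N$ or $\tau(UWU'W')$. On the convex set $\|X\|\le K_0$, its first and second derivatives in a direction $Y$ are bounded by $K\|Y\|_F/\sqrt N$ and $K\|Y\|_F^2/N$. On this set, $T$ is therefore the difference of the convex functions $T+K\|X\|_F^2/N$ and $K\|X\|_F^2/N$. Both have Lipschitz constants of order $1/N$ as functions of the entries of $\sqrt NX$. Extend them to all matrices by taking suprema of tangent planes.

By (F3), the extension of $T$ deviates from its mean by more than $\epsilon$ with probability at most $Ke^{-\epsilon^2N^2/K}$. There are at most $e^{KN}$ choices of $(D,D',W,W')$. By (F2) and a union bound, all these traces are simultaneously within $o(1)$ of deterministic numbers.

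The claims are Lipschitz relations among these traces. It therefore suffices to prove them for each deterministic sequence of choices. In doing so, we may treat $A_N$ and $\chi_N$ as deterministic.

We remove one column at a time, as in [19]. Let $U_j$ be $U$ without column $j$. Then

$$
U=U_j-\tilde p_j\,U_jSX_jX_j^TU_j,\qquad\tilde p_j=\frac{P_j}{1+P_jX_j^TU_jSX_j}=G_{jj},\tag{17}
$$

where $U_jS$ is positive semidefinite. If $\|Y\|=O(1)$ and $Y$ is independent of $X_j$, then $X_j^TYX_j=\tau(CY)+o(1)$. Rank-one changes of bounded norm do not affect $\tau$ in the limit. Hence $\tilde p_j=\hat p_j+o(1)$, which gives the formula for $\chi_N$.

The resolvent identity gives, for every matrix $Y$,

$$
\tau\big((U-Q_N)Y\big)=\chi_N\,\tau(CUYQ_NS)-\frac1N\sum_j\tilde p_j\,X_j^TU_jYQ_NSX_j.\tag{18}
$$

For deterministic bounded $Y$, the two terms cancel up to $o(1)$. So $\tau(UY)\simeq\tau(Q_NY)$, which gives the formula for $A_N$.

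Now take $Y=WU'W'$, and expand $U'$ by (17) in the $j$th summand. The terms containing only $U_j'$ cancel the first term of (18) as before. The rank-one terms leave

$$\frac1N\sum_j\tilde p_j\tilde p_j'\,(X_j^TU_jWU_j'S'X_j)\,(X_j^TU_j'W'Q_NSX_j).$$

Replace both quadratic forms by traces. Then replace $U'$ by $Q_N'$ in each trace where it is the only random factor. This gives (16). ∎

### Order parameters

Solve the single-neuron problem for two independent targets $y,y'$ with the same $X$. Lemma 3 applies to the resulting $D,D'$, even though they depend on $X$.

**Lemma 4.** *In probability,*

$$\Big(\frac{|J|^2}N,\frac{r\cdot Cr}N,\chi_N,A_N,\frac{J\cdot J'}N,\frac{r\cdot Cr'}N\Big)\to(q,v,\chi,A,q_0,v_0).$$

*The empirical law of $(s_j\hat h_j,s_j\hat h_j')$ converges, with all moments, to that of $(h,h')$. In the binary model, the empirical law of $(\hat u_\mu,\hat u_\mu',y_\mu,y_\mu')$ converges in the same sense to that of $(u,u',y,y')$.*

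*Proof.* Delete two sites of the same kind from both problems. Given the targets and the reduced systems, the two pairs $(h_a^F,h_a'^F)$ are independent. They are asymptotically Gaussian by the central limit theorem and the entry bounds of Lemma 1. Their covariances are overlaps of the reduced solutions, which differ by $o(1)$ from those of the full solutions.

Lemma 2 and a second moment computation now give a law of large numbers. The site average of a bounded Lipschitz function of $(\hat h_a,\hat h_a')$ differs by $o(1)$ from its Gaussian average, computed with the empirical overlaps. The function may also depend on $s_j$, or on $\lambda_\mu,y_\mu,y'_\mu$. The moment bounds extend this to continuous functions of polynomial growth. The lower bounds on the variances extend it to the slopes $D_a,D_a'$. Dependence on the bounded parameters $\chi_N,A_N$ is handled by a finite grid.

Insert (14) in the overlaps, and use (15). The remaining averages over targets converge by the law of large numbers in the binary model. In the analog model they are Gaussian quadratic forms with variance at most $K/N$, and their means converge by (F1).

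The empirical parameters are tight, and the first two are bounded below. Every limit point therefore solves (2) and (3) with $q,v>0$, and hence with $\chi,A>0$. Uniqueness completes the proof. ∎

### Response of a neuron to its own activity

For a function $\Phi$ of one neuron's data $(x,y)$, define

$$\partial_\nu\Phi=\lambda_\nu\frac{\partial\Phi}{\partial x_\nu}+\sum_\mu\Gamma_{\mu\nu}\frac{\partial\Phi}{\partial y_\mu}\quad\text{(analog)},\qquad\partial_\nu\Phi=\sigma_f\big(\Phi|_{\eta_\nu=1}-\Phi|_{\eta_\nu=0}\big)\quad\text{(binary)}.$$

In both models, $\mathbb E[x_\nu\Phi]=\mathbb E[\partial_\nu\Phi]$. Let $R$ be the matrix with columns $\partial_\nu r$.

**Lemma 5.** *Each column of $R$ is $O(1)$, and $\|R\|=o(\sqrt N)$. For two independent targets, $\tau(RR')\to c$ in $L^1$.*

*Proof.* By Lemma 4, $N^{-1}\sum_j\hat p_j\hat p_j'\to\chi_2$ and $\tau(CQ_N'S'CQ_NS)\to A_2$. Apply (16) with $W'=S'C$, and solve for $\tau(UWU'S'C)$ using $\chi_2A_2<1$. Substituting back into (16) yields

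$$
\tau(UWU'W')\simeq\tau(Q_NWQ_N'W')+\frac{\chi_2\,\tau(Q_NWQ_N'S'C)\,\tau(CQ_N'W'Q_NS)}{1-\chi_2A_2}.\tag{19}
$$

*Analog signals.* The map $y\mapsto r$ is Lipschitz by (10). Cavity fields have densities, so almost surely no field is at a kink. Thus $S=I$, $\partial r/\partial y=U$ and $R=U\Gamma$, with $\|U\|\le1$. Eq (19) with $W=W'=\Gamma$, together with (F1), gives $\tau(RR')\to c$.

*Binary fixed points.* Let $\tilde\omega$ be the solution with $y_\nu$ flipped. The law of the flipped data has a bounded density with respect to the original law, so the preceding lemmas apply to it. Both problems have the same reduced system for $F=\{\nu\}$. Lemma 1 then gives $\partial_\nu r=O(1)$, and Lemmas 2 and 4 give

$$\tilde r_\nu-r_\nu=\frac{g(\hat u_\nu,-y_\nu)-g(\hat u_\nu,y_\nu)}{1+\chi}+o(1).$$

They also show that the field at $\nu$ changes by $-\chi(\tilde r_\nu-r_\nu)+o(1)$, and that the other fields change by a flat vector. Applying (13) at the other sites, we obtain

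$$(I-D\mathcal X)(\tilde\omega-\omega)=(1+\chi S_\nu)(\tilde r_\nu-r_\nu)\,\mathbf e_\nu+o(1),$$

where $\mathbf e_\nu$ is the unit vector at $\nu$. Hence $\partial_\nu r=UW\mathbf e_\nu+o(1)$, where $W$ is diagonal with

$$W_{\nu\nu}=\frac{1+\chi S_\nu}{1+\chi}\,\Delta(\hat u_\nu)=O(1).$$

The column errors are both $O(1)$ and $o(1)$, so $\|R-UW\|_F=o(\sqrt N)$. This gives $\|R\|=o(\sqrt N)$ and $\tau(RR')=\tau(UWU'W')+o(1)$.

Truncate the entries of $W,W'$ at $1/\epsilon$ and round them to multiples of $\epsilon$. This changes each trace in (19) by $O(\epsilon)$, and places both matrices in a deterministic family of exponential size. Letting $N\to\infty$ and then $\epsilon\to0$ shows that (19) holds for $W,W'$.

Up to a negligible error, $Q_NW=Q\operatorname{diag}(\Delta(\hat u_\nu))$ and $Q_NS=QS$. By Lemma 4, the three traces on the right of (19) converge to $c_1,c_2,c_2$.

*Binary sequence.* The columns of $R$ are shifted cyclically by one place, so $W$ and $W'$ are multiplied by a cyclic shift. For $M\ge3$, all three matrices on the right of (19) then have zero diagonal, and the limit is zero.

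In every case $\tau(RR')=O(1)$, so the convergence holds in $L^1$. ∎

### Joint distribution: proof of Theorem 1

Label the chosen neurons $1,\dots,n$, and let $X$ contain the other $N-n$. Let $r_i$ and $R_i$ correspond to the problem with inputs $X$ and target $y_i$. Put

$$h^N_{ij}=x_j\cdot r_i/\sqrt N=O(1).$$

These are the cavity fields of row $i$ when the other $n-1$ chosen neurons are deleted. By Lemma 2, Lemma 4 and (14), it suffices to prove that $(h_{ij}^N)$ converges in law to $(h_{ij})$. The indicators then converge too, since the limit has no atom at a threshold.

Let $\Phi=\exp(\mathrm i\sum_{l\ne m}t_{lm}h^N_{lm})$, and let $\partial_{j\nu}$ act on the data of neuron $j$. Since $r_i$ does not depend on those data,

$$\mathbb E[h_{ij}^N\Phi]=N^{-1/2}\sum_\nu\mathbb E[r_{i\nu}\,\partial_{j\nu}\Phi].$$

The only nonzero derivatives of the fields are

$$\partial_{j\nu}h^N_{lj}=\lambda_\nu r_{l\nu}/\sqrt N,\qquad\partial_{j\nu}h^N_{jl}=x_l\cdot R_j\mathbf e_\nu/\sqrt N.$$

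Both are $O(N^{-1/2})$. The chain rule for $\partial_{j\nu}\Phi$ is exact in the analog model, and has error $O(1/N)$ in the binary model. Therefore

$$
\mathbb E[h_{ij}^N\Phi]=\mathrm i\sum_{l\ne j}\mathbb E\Big[\Phi\Big(t_{lj}\frac{r_l\cdot Cr_i}N+t_{jl}\frac{x_l\cdot R_jr_i}N\Big)\Big]+O(N^{-1/2}).\tag{20}
$$

By Lemma 4, the first ratio converges in $L^1$ to $v$ if $l=i$, and to $v_0$ otherwise.

For $l\ne i$, the vector $x_l$ is independent of $R_jr_i$. The second ratio then has second moment at most $KN^{-2}\,\mathbb E\|R_j\|^2|r_i|^2$. This tends to zero, since $\|R_j\|/\sqrt N$ is both $O(1)$ and $o(1)$.

For $l=i$, condition on $X$ and on neuron $j$. The conditional mean of $x_i\cdot R_jr_i/N$ equals that of $\tau(R_jR_i)$, which tends to $c$ in $L^1$ by Lemma 5. In the analog model, the Poincaré inequality bounds the expected conditional variance by $K/N$. In the binary model, the Efron–Stein inequality and the discrete product rule bound it by

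$$KN^{-2}\,\mathbb E\big[|R_jr_i|^2+|R_i^TR_j^Tx_i|^2+\|R_jR_i\|_F^2\big].$$

Each of $|r_i|$, $|R_j^Tx_i|$ and $\|R_i\|_F$ is $O(\sqrt N)$, while $\|R_i\|$ and $\|R_j\|$ are $o(\sqrt N)$. So this bound also tends to zero, and the ratio converges to $c$ in $L^1$.

By (20), the characteristic function $\psi$ of any subsequential limit satisfies

$$\frac{\partial\psi}{\partial t_{ij}}=-\Big(v\,t_{ij}+v_0\sum_{l\ne i,j}t_{lj}+c\,t_{ji}\Big)\psi.$$

The limit is therefore the centered Gaussian array with the stated covariance. Take $n=4$ and test this covariance on nonzero symmetric and antisymmetric arrays with zero column sums. This gives $v-v_0\pm c\ge0$, so the representation in Theorem 1 exists.

**Optimal bias.** It remains to optimize $b$ in the binary model. The minimal cost $V(b)$ of a row is convex, with derivative $-\sum_\mu r_\mu(b)$. By (10),

$$|\omega(b)-\omega(\tilde b)|\le L\sqrt M\,|b-\tilde b|.\tag{21}$$

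By Lemma 4, $N^{-1}\sum_\mu r_\mu(b)$ converges to $m(b)=\alpha Q\langle g\rangle$, evaluated at the order parameters for that $b$. The function $m$ is continuous and nonincreasing.

We have $V(0)\le M/2$. Both labels occur with positive frequency, so (12) gives $V(b)\ge Nb^2/K$ for all $b$, with probability tending to one. Hence $m$ has a zero $b_*$. This proves existence for the full system (2). Uniqueness for (2) shows that $b_*$ is the only zero, so the optimal bias converges to $b_*$ in probability.

By (21), replacing $b_*$ by the optimal bias changes the vectors of weights and fields by $o(\sqrt N)$. Presynaptic neurons of the same sign are exchangeable, so each given weight and field changes by $o(1)$. By (9) and Lemma 2, the limiting field has no atom at the kink. The indicator of a nonzero weight is thus unchanged with probability tending to one. ∎

### Proofs of the consequences

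**Corollary 2.** In the limit law, the arrays on two disjoint sets of neurons are independent. Theorem 1 with $2n$ neurons therefore shows that the variance of each motif frequency tends to zero. Items 1 and 2 follow from the covariances of the variables $s_jh_{ij}$.

Up to an error of order $1/N$, the moments of the normalized degree distributions are frequencies of stars. The fields entering one neuron are independent. The fields leaving neuron $j$ are independent given $\zeta_j$. This proves item 3. ∎

**Theorem 3.** For $\theta=0$, Eq (2) gives $(\gamma+A)\chi=1/2$. This is the first equation in (5), and it implies $t<A\chi<1/2$. It also gives

$$q=2\chi^2v,\qquad A_2=t/\chi^2,\qquad(1-2t)\,v=A_2\,\overline{\lambda^y/\lambda}.$$

Write $v_0=v\cos\vartheta$. Then

$$\mathbb E\,h_+h'_+=\frac v{2\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big),\qquad\mathbb P(h>0,\,h'>0)=\frac{\pi-\vartheta}{2\pi}.$$

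Eq (3) reads $v_0=A_2q_0$, that is, $\pi/(2t)=\tan\vartheta+\pi-\vartheta$. This is the last equation in (5). It follows that

$$1-\chi_2A_2=\frac{2t}\pi\tan\vartheta,\qquad\frac{1-2t}{1-\chi_2A_2}=1-\vartheta\cot\vartheta.$$

Substituting $c_1=A_2\overline{k^2}$ and $c_2=A_2\overline k$ in (4) gives (6).

In both limits of the theorem, the first equation in (5) forces $\chi\to\infty$, so $t-\alpha\to0$. If $\alpha\to1/2$, then $\vartheta\to0$. The remaining claims follow from $|\rho_{\rm rec}|\le1-\rho_{\rm div}$ and Corollary 2. ∎

**Theorem 4.** Eq (2) gives $(\gamma+A)^2=\alpha Q^2m_2n_2$, and it fixes $b$ in terms of $q$ and $f$. Thus $\alpha Q^2\chi_2=P_2(\rho_{\rm div})/(m_2n_2)$. Dividing (3) and (4) by the corresponding equations in (2) gives the stated formulas. Positivity follows from $\Delta>0$ and $\chi_2A_2<1$.

With $\epsilon=\chi/(1+\chi)\in(0,1)$, Eq (2) becomes

$$\alpha=\frac{p^2}{\epsilon^2m_2n_2},\qquad\frac{\gamma\chi}p=1-\frac{pn_0}{\epsilon\,m_2n_2},\qquad\frac{\theta\chi}p=B\sqrt{q/m_2}.$$

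These equations define parameters with $\gamma>0$ exactly when $pn_0/(m_2n_2)<\epsilon<1$. This identifies the attainable region. At its boundary $\epsilon\to1$ and $\chi\to\infty$, which gives the three limits. For a sequence, Eqs (2) and (3) are unchanged and $c=0$. ∎
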